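# Tight Energy Barriers Between Noise-Stable Solutions of Multilayer Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuditipudi et al. (2019) proved that two noise-stable ReLU nets of width $h$ are joined by a path on which the loss rises by $\tilde O(1/\sqrt h)$. If some net of width $k$ fits the data, the rise is only $\tilde O(\sqrt k/h)$. Their paths come from dropout, and one might hope that better paths lower the barrier or remove it.

We show that they cannot. At every depth we construct noise-stable global minima such that *every* continuous path between them has loss $\Omega(\sqrt k/h)$ and passes through a net whose accuracy is close to chance. For wide nets with balanced columns we also sharpen the upper bound, which determines the worst-case barrier at each fixed depth up to a constant factor.

## 1 Introduction

Independently trained deep nets can usually be joined by a path of nearly constant loss (Garipov et al., 2018; Draxler et al., 2018). Kuditipudi et al. (2019) derived this *mode connectivity* from *noise stability*. A net that tolerates noise can drop some of its units, and a second solution can be assembled in the space they leave.

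The resulting connectivity is approximate. Consider nets of depth $d$ and width $h$, with outputs bounded by $\Gamma$, cushion $\kappa$ and activation contraction $c$ (see Section 2). Suppose the loss is $\beta$-Lipschitz and some net of width $k\le h$ does as well as the two solutions. Their Theorems 2 and 3 bound the energy barrier by

$$
\tilde O\Big(c\,d^{3/2}\cdot\frac{\beta\Gamma\sqrt k}{\kappa h}\Big). \tag{1}
$$

The choice $k=h$ is always available and gives the rate $1/\sqrt h$.

Does (1) describe the landscape, or only the cost of one way of crossing it? A general path may readjust all surviving weights, use weights of any size, and recruit upper layers to repair damage in lower ones. Existing results are consistent with noise-stable global minima always being connected with no barrier at all. Ruling this out seems to require a lower bound against arbitrary deep nets. We obtain one by looking only at the first layer: on our data, every path reaches a point where that layer has erased the label.

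First, in Section 3 we show that (1) has the right dependence on $h,k,\kappa,\beta$ and $\Gamma$ simultaneously, at every depth.

Then, in Section 4 we improve the upper bound for sufficiently wide nets with balanced columns. We remove $c$ and the hidden logarithms, and replace $d^{3/2}$ by $\sqrt{d\log d}$. At fixed depth, the worst-case barrier for this class is therefore $\Theta(\beta\Gamma\sqrt k/(\kappa h))$.

Finally, in Section 5 we show that the barrier need not decay once stability is weakened. It can stay constant at every depth when the teacher has two units per layer. It can also stay constant when interlayer smoothness is the only stability assumption that fails.

Our examples are worst-case constructions, and we do not claim that gradient descent finds them. We leave open the exact dependence on depth, which our bounds place between $1$ and $\sqrt{d\log d}$.

### 1.1 Related work

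Most quantitative results on barriers are upper bounds. Freeman and Bruna (2017) and Baturin (2026) give dimension-dependent rates for regularized two-layer nets. Shevchenko and Mondelli (2020) prove a rate of $\sqrt{\log h/h}$ for SGD solutions in the mean-field regime. Nguyen et al. (2021) weaken dropout stability by allowing subnetworks to be retrained. Our lower bound covers their paths as well.

The closest negative result is Theorem 4 of Kuditipudi et al. (2019), which gives disconnected global minima for a two-layer student of any width and a two-unit teacher. Nguyen (2021) and Kim et al. (2025) give other disconnected sets of minima for two-layer nets. Zimmermann et al. (2026) find spurious local minima at all large widths. None of these works gives a barrier rate under noise stability. The lower bound of Ferbach et al. (2024) concerns matching neurons for straight-line interpolation. To our knowledge, no lower bound matching (1) was known, even for two layers.

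Our lower bound uses the two-point method from statistics, with the usual bound on Hellinger distance through Fisher information (see Tsybakov, 2009). Our upper bound refines the layerwise induction of Arora et al. (2018) and Kuditipudi et al. (2019), and reuses the latter's paths. Martingale bounds for dropout errors across layers also appear in Maass and Chizat (2026), for residual nets.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $[A]_r$ for column $r$ of $A$, and $P_W$ for the orthogonal projection onto $W$. Total variation distance is $\mathrm{TV}$. Hidden constants are absolute unless stated otherwise, and $\tilde O$ also hides logarithms.

**Neural network.** A net $\theta=(A_1,\dots,A_d)$ of depth $d\ge2$ and width $h$ computes $x^1=A_1x$ and $x^i=A_i\phi(x^{i-1})$, where $\phi$ is the ReLU. Every hidden layer has $h$ units, and the output $f_\theta(x)=x^d$ is a scalar. Let $M^{i,j}$ be the map from layer $i$ to layer $j$, and let $J^{i,j}$ be its Jacobian at $x^i$.

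**Energy barrier.** The loss $L(\theta)$ is the average of $\ell(y,f_\theta(x))$ over a finite dataset, where $\ell$ is convex in its second argument. A *distance loss* has the form $\psi(|y-\hat y|)$ with $\psi$ convex, nondecreasing and $\psi(0)=0$. The **barrier** between two nets is

$$
B(\theta^A,\theta^B)=\inf_\pi\max_{t\in[0,1]}L(\pi(t))-\max\{L(\theta^A),L(\theta^B)\},
$$

where $\pi$ ranges over all continuous paths from $\theta^A$ to $\theta^B$.

**Noise stability.** Fix a dropout rate $p\le 3/4$. A *mask* consists of independent variables $\zeta^i_r$, for $2\le i\le d$ and $1\le r\le h$. Each equals $-1$ with probability $p$ and $p/(1-p)$ otherwise. For $t\in[0,1]$ put $A_i(t)=A_i(I+t\operatorname{diag}\zeta^i)$. The net $\theta(t)=(A_1,A_2(t),\dots,A_d(t))$ moves from $\theta$ to its dropout version. Let $\hat x^j_i(t)$ be the value of layer $j$ when only $A_2,\dots,A_i$ are replaced in this way.

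The following are the conditions of Kuditipudi et al. (2019), with their constants named.

**Definition 1.** A net is **$(\kappa,c,K)$-noise stable** at rate $p$ if the conditions below hold on all samples. Conditions 3 and 4 must hold for all samples and all $t$ at once, with probability at least $1/2$ over the mask.

1. *Cushion.* $\mu_i\mu_{i\to}\ge\kappa>0$ for $2\le i\le d$, where
$$\mu_i=\min_x\frac{\|x^i\|}{\|A_i\|_F\|\phi(x^{i-1})\|},\qquad \mu_{i\to}=\min_{x,\ j\ge i}\frac{\|x^j\|}{\|J^{i,j}\|\|x^i\|}.$$
2. *Contraction.* $\|x^i\|\le c\|\phi(x^i)\|$ for $1\le i<d$.
3. *Flatness.* $\|\phi(\hat x^i_i(t))\|_\infty\le K\|\phi(\hat x^i_i(t))\|/\sqrt h$ for $1\le i<d$.
4. *Interlayer smoothness.* For $2\le i\le j\le d$ and $z\in\{\hat x^i_i(t),\hat x^i_{i-1}(t)\}$,
$$\|M^{i,j}(z)-J^{i,j}z\|\le\frac{\|z-x^i\|\,\|x^j\|}{3d\,\|x^i\|}.$$

The net is **balanced** if $\|[A_i]_r\|\le K\|A_i\|_F/\sqrt h$ for all $i\ge2$ and all $r$.

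Necessarily $\kappa\le1$ and $c,K\ge1$. Balance implies the weaker column condition needed for (1).

## 3 Barriers between noise-stable optima

In this section we prove our main result.

**Theorem 1.** *Let $d\ge2$, $0<\delta\le1/2$ and $1000/\delta\le k\le h$. Put*
$$\gamma=\frac{\delta\sqrt k}{5000\,h},$$
*and let $b=0$ or $2\gamma\le b\le1$. There is a dataset of size $O(d^2h^2\log(dh)/\delta^2)$, half labeled $b+\gamma$ and half $b-\gamma$, and there are nets $\theta^A,\theta^B$ of depth $d$ and width $h$, such that:*

1. *Both nets fit the data exactly, and so does a teacher of depth $d$ and width $k$.*
2. *Both nets are balanced and noise stable at every rate, with $c,K=O(1)$ and $\kappa=\Theta(b+\gamma)$.*
3. *Every continuous path between them contains a net whose classification error is at least $(1-\delta)/2$ at every output threshold, and whose loss is at least $(1-\delta)\psi(\gamma)$ for every distance loss.*

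The constant predictor $b$ has loss $\psi(\gamma)$, so somewhere on the path almost everything that was learned is lost.

For the absolute loss we have $\beta=1$ and $\Gamma/\kappa=\Theta(1)$. Taking $\delta=1/2$, the barrier is $\Omega(\beta\Gamma\sqrt k/(\kappa h))$, and varying $b$ moves $\kappa$ from order $\sqrt k/h$ to order $1$. In particular, $b=1$ and $k=h$ give a barrier of $\Omega(1/\sqrt h)$ with all stability parameters constant.

### 3.1 The dataset and the two optima

The input $x=(u,v)\in\mathbb R^h\times\mathbb R^k$ has two blocks, $A$ and $B$, each of which determines the label. Divide a block of size $m\in\{h,k\}$ into groups $I_+$ and $I_-$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. On that block define

$$F_\pm(u)=\frac1m\sum_{j\in I_\pm}\phi(u_j),\qquad F=F_+-F_-.$$

For $\sigma=\pm1$, we draw an input with label $b+\sigma\gamma$ in three steps.

1. Draw a *pattern* $s$ by declaring each coordinate active independently with probability $1/2$. Condition on the event that, in both blocks, the numbers $N_\pm$ of active coordinates in $I_\pm$ are at least $m/8$.
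2. Define a center $z$ and a gradient $g$ by
$$
(z_j,g_j)=\begin{cases}((1+b)m/N_+,\ 1/m)&j\in I_+\text{ active},\\ (m/N_-,\ -1/m)&j\in I_-\text{ active},\\ (-1,\ 0)&j\text{ inactive}.\end{cases}
$$
Let $g_A,g_B\in\mathbb R^{h+k}$ be the two blocks of $g$, padded with zeros. Let $Q$ be the orthogonal projection onto their span, and put $e=g_A/\|g_A\|^2+g_B/\|g_B\|^2$.
3. Draw $\xi$ with independent coordinates of density $40\cos^2(20\pi t)$ on $|t|\le1/40$, and output
$$x=z+(I-Q)\xi+\sigma\gamma e. \tag{2}$$

The noise is much larger than the signal in each coordinate, but it cancels exactly in $F$. The two optima compute $F$ on different blocks.

**Lemma 1.** *Every input (2) satisfies $F(u)=F(v)=b+\sigma\gamma$. There are nets $\theta^A$ and $\theta^B$, whose first layers read only $u$ and only $v$ respectively, that satisfy parts 1 and 2 of Theorem 1 on any finite set of such inputs.*

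### 3.2 Every path erases the label

Let $E_A,E_B$ be the coordinate projections onto the blocks. Call a subspace $W\subseteq\mathbb R^{h+k}$ **split** if
$$\operatorname{tr}(P_WE_A)\ge k/2\quad\text{and}\quad\operatorname{tr}(P_WE_B)\ge k/2.$$
A first layer with $h$ units is blind to at least $k$ directions. These must move from one block to the other along the path.

**Lemma 2.** *Every continuous path from a width-$h$ net that reads only $u$ to one that reads only $v$ contains a net for which $\ker A_1$ is split.*

The label is hidden if a short vector in the kernel can change it in both blocks at once. Define
$$R(W,s)=\inf\{\|w\|:\ w\in W,\ \langle g_A,w\rangle=\langle g_B,w\rangle=1\},$$
with $\inf\emptyset=\infty$. Let $\tau(A_1)$ be the total variation distance between the laws of $A_1x$ under the two labels.

**Lemma 3.** *For every matrix $A_1$, we have $\tau(A_1)\le\mathbb E_s\min\{1,\ 40\pi\gamma R(\ker A_1,s)\}$.*

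The nonlinearity enters at the next step. A kernel can be orthogonal to one gradient, but the gradients vary with the pattern, and a split kernel cannot avoid most of them.

**Lemma 4.** *If $W$ is split, then $R(W,s)\le8h/\sqrt k$ with probability at least $1-107/k$.*

It remains to pass to a finite dataset. A pair of samples $(x^+,x^-)$, one from each class, is *inverted* by $\theta$ if $f_\theta(x^+)\le f_\theta(x^-)$.

**Lemma 5.** *For every $\alpha\in(0,1)$ there is a dataset with $n=O(d^2h^2\log(dh)/\alpha^2)$ samples per class on which every net of depth $d$ and width $h$ inverts at least $(1-\tau(A_1)-\alpha)n$ disjoint pairs.*

Theorem 1 follows from these lemmas, which are proved in Appendix A. Take the dataset of Lemma 5 with $\alpha=\delta/2$. By Lemmas 2–4, every path contains a net with
$$\tau(A_1)\le\frac{107}k+\frac{320\pi\gamma h}{\sqrt k}\le\frac\delta2 .$$
This net inverts at least $(1-\delta)n$ disjoint pairs. Any threshold misclassifies a member of each pair. The two absolute errors in a pair sum to at least $2\gamma$, so by convexity the two losses sum to at least $2\psi(\gamma)$. Dividing by $2n$ gives part 3.

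**Remark 1.** Lemmas 2–4 involve only $A_1$. For the population loss, the lower bound therefore holds even if the path may apply an arbitrary measurable function to $A_1x$. Adding biases, or widening or deepening the upper layers, does not help.

## 4 A matching upper bound

In this section we close the logarithmic gap between Theorem 1 and (1), and narrow the gap in depth.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let the loss be $\beta$-Lipschitz, and suppose that*
$$CK^2\log d\le k\le h,\qquad \sqrt h\ge\frac{CKcd\log h}{\kappa}. \tag{3}$$
*Let $\theta^A,\theta^B$ be balanced and $(\kappa,c,K)$-noise stable at rate $p=\min\{3/4,\,3k/(2h)\}$, with outputs bounded by $\Gamma$ on the data. If some net of depth $d$ and width $k$ has loss at most $\max\{L(\theta^A),L(\theta^B)\}$, then*
$$B(\theta^A,\theta^B)=O\Big(K\sqrt{d\log d}\cdot\frac{\beta\Gamma\sqrt k}{\kappa h}\Big).$$

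For constant $K$, the second condition in (3) is mild. Up to logarithms, it holds whenever (1) with $k=h$ beats the trivial bound $\beta\Gamma$, obtained by scaling the output layer to zero.

The theorem rests on the following estimate, proved in Appendix B.

**Lemma 6.** *Under these assumptions, each $\theta\in\{\theta^A,\theta^B\}$ has a mask that drops at least $\min\{k,h/2\}$ units in every hidden layer and satisfies*
$$\max_{t\in[0,1]}L(\theta(t))\le L(\theta)+O\Big(\frac{K\beta\Gamma}{\kappa}\sqrt{\frac{pd\log d}h}\Big).$$

To first order, the errors of different layers are independent, so they add in squares. This first-order error is also linear in $t$. A union bound over $t$ is needed only for a correction term, which balance makes small.

**Corollary 1.** *Fix $d$ and sufficiently large constants $c,K$. There is $C'$ such that, for $C'\le k\le h$ and $C'\log h/\sqrt h\le\kappa\le1/C'$, the supremum of the barrier over all instances of Theorem 2 is*
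$$\Theta\Big(\frac{\beta\Gamma\sqrt k}{\kappa h}\Big).$$
*The constants depend only on $d,c,K$.*

For the lower bound, apply Theorem 1 with $\delta=1/2$ and $b$ a large constant multiple of $\kappa$. Multiply the labels and output weights by $\Gamma/(b+\gamma)$, which preserves Definition 1, and use the loss $\beta|y-\hat y|$.

## 5 Barriers that do not decay with width

Without any stability assumption, the same method extends the two-layer counterexample of Kuditipudi et al. (2019) to every depth. The barrier is now a fixed fraction of the loss of the best constant predictor.

**Theorem 3.** *For all $d\ge2$ and $h\ge2000$ there is a dataset with labels in $\{1,3\}$, generated by a teacher of depth $d$ and width two, with the following property. Two nets of depth $d$ and width $h$ fit it exactly and have barrier at least $\psi(1)/5$ for every distance loss.*

Interlayer smoothness does not appear in the value of the bound (1), so one may ask whether it is only a convenience of the proof. It cannot be removed.

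**Theorem 4.** *For every $h\ge2000$ there is a dataset with labels $\pm1$, and there are two nets of width $h$ and depth $O(\log h)$, with the following properties. Both nets have zero hinge loss, as does a teacher of constant width. Both are balanced and satisfy conditions 1–3 of Definition 1 with $1/\kappa,c,K,\Gamma=O(1)$. Their barrier is at least $1/2$.*

For these parameters the expression (1) would be $\tilde O(1/h)$. Both theorems are proved in Appendix C.

## A Proofs for barriers between noise-stable optima

Since $m\ge2000$, each unconditioned count $N_\pm$ has mean at least $0.245m$ and variance at most $m/4$. By Chebyshev's inequality, it falls below $m/8$ with probability at most $18/m$. The event on which we condition therefore has probability at least $0.9$.

**Proof of Lemma 1.**

*The data.* Within a block, the nonzero entries of $g$ have equal magnitude. Hence $\|Q\xi\|_\infty\le\|\xi\|_\infty$ and $|e_j|\le m/(N_++N_-)\le4$, so
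$$\|x-z\|_\infty\le1/20+4\gamma\le1/10.$$
Active centers lie in $[1,16]$, so the positive coordinates of $x$ are exactly the active ones. Therefore
$$F(u)=\langle g_A,x\rangle=\langle g_A,z\rangle+\sigma\gamma=b+\sigma\gamma,$$
and likewise for $v$. In both blocks, $F_-\in[0.9,1.1]$ and $F_+\in[0.9,2.1]$.

*The nets.* Given a block of size $m$, fill the first layer with copies of its coordinates. Coordinate $j$ is copied $r_j\in\{\lfloor h/m\rfloor,\lceil h/m\rceil\}$ times. Then $F_+$ and $F_-$ are linear in $\phi(x^1)$, with nonzero weights $1/(mr_j)$. If $d=2$, output their difference.

If $d>2$, divide each later hidden layer into two nearly equal groups. In layer 2, the units of one group compute $F_+$ and those of the other compute $F_-$. In later hidden layers, each unit averages its own group in the layer below. The output is the difference of the two group averages.

Applying this to the two blocks gives $\theta^A$ and $\theta^B$. Applying it to block $B$ with width $k$ gives the teacher.

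*Contraction and balance.* All hidden preactivations are $O(1)$ in magnitude. At least $(m/4)\cdot h/(2m)=h/8$ of those in layer 1 are at least $0.9$, and so are all those in later hidden layers. Thus $\|x^i\|$ and $\|\phi(x^i)\|$ are $\Theta(\sqrt h)$ for $i<d$, which gives $c=O(1)$.

All nonzero entries of $A_2,\dots,A_d$ have magnitude in $[1/(2h),3/h]$. Each column has at least $h/3$ of them if $i<d$, and exactly one if $i=d$. So the nets are balanced, with $\|A_i\|_F=\Theta(1)$ for $2\le i<d$ and $\|A_d\|_F=\Theta(h^{-1/2})$.

*Cushion.* The output has magnitude $\Theta(b+\gamma)$. Hence $\mu_i=\Theta(1)$ for $i<d$, and $\mu_d=\Theta(b+\gamma)$. For $2\le i<j$ we have $J^{i,j}=A_j\cdots A_{i+1}$, and $A_3,\dots,A_{d-1}$ are orthogonal projections. So $\|J^{i,j}\|\le1$ for $j<d$, and $\|J^{i,d}\|=O(h^{-1/2})$. This gives $\mu_{i\to}=\Omega(b+\gamma)$ for $i<d$, while $\mu_{d\to}=1$. We may take $\kappa=\Theta(b+\gamma)$.

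*Flatness and smoothness.* Fix any mask and any $t$. Layer 1 is unaffected, and is flat by the bounds above. Each later hidden layer is constant on each of two groups of size at least $h/3$, so it is flat too. The matrices $A_i$ and $A_i(t)$ have nonnegative entries for $2\le i<d$. The vectors $z$ in condition 4 are therefore nonnegative when $i<d$, and on such vectors $M^{i,j}(z)=J^{i,j}z$ exactly. The case $i=d$ is trivial. $\square$

**Proof of Lemma 2.** Let $A(t)$ be the first-layer matrix along the path, and let $P(t)$ project onto its kernel. As $\lambda\to\infty$, the matrix $(I+\lambda A(t)^\top A(t))^{-1}$ decreases to $P(t)$ in the semidefinite order. So for $E\in\{E_A,E_B\}$, the function $\operatorname{tr}(P(t)E)$ is an infimum of continuous functions. The set
$$\{t:\operatorname{tr}(P(t)E)\ge k/2\}$$
is therefore closed.

These two sets cover $[0,1]$, because the two traces sum to $\dim\ker A(t)\ge k$. The set for $E_B$ contains $0$, and the set for $E_A$ contains $1$. Since $[0,1]$ is connected, they intersect. $\square$

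**Proof of Lemma 3.** The law of $s$ does not depend on the label, so it suffices to bound the distance for each fixed $s$. Let $w\in\ker A_1$ satisfy $\langle g_A,w\rangle=\langle g_B,w\rangle=1$. Then $Qw=e$, so $A_1e=-A_1(I-Q)w$ and
$$A_1x=A_1z+A_1(I-Q)(\xi-\sigma\gamma w).$$
Given $s$, the distance is thus at most $\mathrm{TV}(\xi-\gamma w,\xi+\gamma w)$.

Let $\chi(t)=\sqrt{40}\cos(20\pi t)$ on $|t|\le1/40$, extended by zero. Then $\xi$ has density $\Psi^2$, where $\Psi(\xi)=\prod_j\chi(\xi_j)$ is Lipschitz with compact support. Since $\int\chi\chi'=0$ and $\|\chi'\|_{L^2}=20\pi$, we have $\|\partial_w\Psi\|_{L^2}=20\pi\|w\|$. Writing $\Psi_\pm=\Psi(\cdot\pm\gamma w)$, Cauchy–Schwarz gives
$$\tfrac12\int|\Psi_+^2-\Psi_-^2|\le\|\Psi_+-\Psi_-\|_{L^2}\le2\gamma\|\partial_w\Psi\|_{L^2}=40\pi\gamma\|w\|.\qquad\square$$

**Proof of Lemma 4.** First draw the pattern without conditioning. Let $a_A$ equal $\pm1$ on the groups $I_\pm$ of block $A$ and zero elsewhere, and define $a_B$ likewise. Then
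$$g_A=\frac{a_A+r_A}{2h},\qquad g_B=\frac{a_B+r_B}{2k},$$
where $r_A,r_B$ are independent uniform sign vectors on their blocks.

Let $P$ project onto $W'=W\cap\{a_A,a_B\}^\perp$. Since $P_W-P$ is a projection of rank at most two, both $\alpha_A=\operatorname{tr}(PE_A)$ and $\alpha_B=\operatorname{tr}(PE_B)$ are at least $k/2-2\ge k/4$. Put
$$X=Pr_A/\sqrt{\alpha_A},\qquad Y=Pr_B/\sqrt{\alpha_B}.$$

For a uniform sign vector $r$ and a symmetric matrix $M$, the form $r^\top Mr$ has mean $\operatorname{tr}M$ and variance at most $2\|M\|_F^2$. Both $\|E_APE_A\|_F^2$ and $\|E_APE_B\|_F^2$ are at most $\|E_AP\|_F^2=\alpha_A$. Hence
$$\mathbb E(\|X\|^2-1)^2\le\frac8k,\qquad \mathbb E\langle X,Y\rangle^2=\frac{\|E_APE_B\|_F^2}{\alpha_A\alpha_B}\le\frac4k,$$
and symmetrically $\mathbb E(\|Y\|^2-1)^2\le8/k$. The Gram matrix $G$ of $X,Y$ thus satisfies $\mathbb E\|G-I\|_F^2\le24/k$. By Markov's inequality, $G\succeq I/2$ except with probability $96/k$. After conditioning, this probability is at most $107/k$.

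Suppose $G\succeq I/2$, and let $q=(2h/\sqrt{\alpha_A},\,2k/\sqrt{\alpha_B})$. There is $w\in\operatorname{span}(X,Y)\subseteq W'$ with $(\langle X,w\rangle,\langle Y,w\rangle)=q$ and
$$\|w\|^2=q^\top G^{-1}q\le2\,(16h^2/k+16k)\le64h^2/k.$$
As $w$ is orthogonal to $a_A$ and $a_B$, it satisfies $\langle g_A,w\rangle=\langle g_B,w\rangle=1$. $\square$

**Proof of Lemma 5.** The nets have $O(dh^2)$ parameters. By Lemma 7, we can choose $n$ samples from each class so that, for every $\theta$, the empirical distribution function of $f_\theta(x)$ in each class is uniformly within $\alpha/2$ of the true one.

The two true distribution functions differ by at most $\tau(A_1)$, because $f_\theta(x)$ is a function of $A_1x$. So the numbers of outputs at or below any threshold differ between the classes by at most $q=\lfloor(\tau(A_1)+\alpha)n\rfloor$.

Sort the outputs of each class as $f^\pm_1\le\dots\le f^\pm_n$. For $i\le n-q$, at least $i+q$ outputs of the negative class are at most $f^-_{i+q}$. Hence at least $i$ outputs of the positive class are too, which means $f^+_i\le f^-_{i+q}$. These are the required pairs. $\square$

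## B Proofs for the upper bound

**Proof of Lemma 6.** Put $\epsilon_0=K/(\kappa\sqrt h)$. The mask variables have mean zero, magnitude at most $3$, and variance at most $\min\{3,4p\}$. Note that $ph\ge3k/4$. Fix a sample $x$. We will bound
$$Z(x)=\max_{t\in[0,1]}\frac{|f_{\theta(t)}(x)-f_\theta(x)|}{|f_\theta(x)|}.$$

For $2\le l\le j\le d$ and $a\in\mathbb R^h$ define
$$T^{l,j}(a)=\sum_r\zeta^l_r\,a_r\,\frac{J^{l,j}[A_l]_r}{\|x^j\|}.$$
Balance and the cushion condition give
$$\frac{\|J^{l,j}[A_l]_r\|}{\|x^j\|}\le\frac{K\|J^{l,j}\|\|A_l\|_F}{\sqrt h\,\|x^j\|}\le\frac{\epsilon_0}{\|\phi(x^{l-1})\|}. \tag{4}$$

**Bounding the first-order term.** Let $U^{i,j}=\sum_{l=2}^iT^{l,j}(\phi(x^{l-1}))$ and $U=\max_{i\le j}\|U^{i,j}\|$. By (4) and flatness at $t=0$, each $U^{i,j}$ is a sum of independent centered vectors of norm at most $3K\epsilon_0/\sqrt h$, with total variance at most $4pd\epsilon_0^2$. Apply Lemma 8, take a union bound over $(i,j)$, and integrate the tail:
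$$\mathbb EU=O\Big(\epsilon_0\sqrt{pd\log d}+\frac{K\epsilon_0\log d}{\sqrt h}\Big)=O\big(\epsilon_0\sqrt{pd\log d}\big). \tag{5}$$
The last step uses $ph\ge K^2\log d$. By (4), Cauchy–Schwarz and (3), we also always have $U\le3d\epsilon_0\sqrt h\le\sqrt h$.

**Bounding the correction.** Fix $t$ and $\eta>0$. Define
$$D^l=\begin{cases}\phi(\hat x^l_l(t))-\phi(x^l)&\text{if }\|\hat x^l_l(t)-x^l\|\le\eta\|x^l\|,\\0&\text{otherwise.}\end{cases}$$
Then $\|D^l\|\le c\eta\|\phi(x^l)\|$, and $D^l$ depends only on $\zeta^2,\dots,\zeta^l$.

Reveal the mask one entry at a time, in order of layers. The partial sums of
$$V^{i,j}=\sum_{l=2}^iT^{l,j}(D^{l-1})$$
form a martingale. By (4), its increments have norm at most $3\epsilon_0c\eta$, and its conditional variances sum to at most $3d(\epsilon_0c\eta)^2$. Condition (3) says that $\epsilon_0c\le1/(Cd\log h)$. For large $C$, Lemma 8 therefore gives
$$\Pr\big[\|V^{i,j}\|>\eta/6\big]\le2\exp\Big(-\frac1{36\epsilon_0c}\Big)\le h^{-10d}.$$

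Let $t$ range over the multiples of $h^{-d-1}$ in $[0,1]$, and $\eta$ over the values $2^r/h$ with $r$ an integer and $1\le2^r\le h^2$. There are at most $h^{d+3}$ choices of $(t,\eta,i,j)$. So the event $H_x$ that $\|V^{i,j}\|\le\eta/6$ for all of them has probability at least $1-h^{-d-1}$.

**Induction over layers.** Let $G$ be the event that interlayer smoothness holds, and assume $G\cap H_x$. Take the smallest listed $\eta$ with $\eta\ge6U$. It exists because $U\le\sqrt h$, and it satisfies $\eta\le12U+1/h$. Fix a grid point $t$ and omit it from the notation. We claim that
$$\|\hat x^j_i-x^j\|\le\eta\|x^j\|\qquad(1\le i\le j\le d). \tag{6}$$

For $i=1$ the left side is zero. Suppose (6) holds for all first indices below $i$. Then none of $D^1,\dots,D^{i-1}$ is truncated. For $2\le l\le i$, write
$$\hat x^j_l-\hat x^j_{l-1}=M^{l,j}(\hat x^l_l)-M^{l,j}(\hat x^l_{l-1})=J^{l,j}(\hat x^l_l-\hat x^l_{l-1})+R^{l,j}.$$
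Here $\hat x^l_l-\hat x^l_{l-1}=tA_l\operatorname{diag}(\zeta^l)\phi(\hat x^{l-1}_{l-1})$. Summing over $l$ gives
$$\hat x^j_i-x^j=t\|x^j\|\,(U^{i,j}+V^{i,j})+\sum_{l=2}^iR^{l,j}.$$

The first term has norm at most $\eta\|x^j\|/3$. By smoothness, $\|R^{l,j}\|\le2\eta\|x^j\|/(3d)$ whenever (6) holds for the index pairs $(l,l)$ and $(l-1,l)$. This covers all $l<i$. Since $R^{i,i}=0$, we obtain (6) for $j=i$. That in turn bounds $R^{i,j}$, and gives (6) for all $j>i$.

**From the grid to every $t$.** Conditions 1 and 2 give $\|A_l\|_F\le(c/\kappa)\|x^l\|/\|x^{l-1}\|$. Also $\|A_l(t)\|\le4\|A_l\|_F$ and $\|A_l(t)-A_l(t')\|\le3|t-t'|\|A_l\|_F$. Changing one matrix at a time,
$$\frac{|f_{\theta(t)}(x)-f_{\theta(t')}(x)|}{|f_\theta(x)|}\le d\,(4c/\kappa)^{d-1}|t-t'|\le h^d|t-t'|.$$
Thus $Z(x)\le h^d$ always, and $Z(x)\le12U+2/h$ on $G\cap H_x$. By (5),
$$\mathbb E[Z(x)\mathbf 1_G]\le12\,\mathbb EU+3/h=O\big(\epsilon_0\sqrt{pd\log d}\big).$$

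**Choosing the mask.** By the Chernoff bound, every hidden layer drops at least $2ph/3=\min\{k,h/2\}$ units, except with probability $de^{-ph/18}\le1/4$. This event and $G$ hold together with probability at least $1/4$. So for some mask in their intersection, the average of $Z(x)$ over the dataset is $O(\epsilon_0\sqrt{pd\log d})$. For every $t$, the increase $L(\theta(t))-L(\theta)$ is at most $\beta\Gamma$ times this average. $\square$

**Proof of Theorem 2.** Move each endpoint to its dropout version using Lemma 6, and note that $p\le 3k/(2h)$. The incoming weights of dropped units can now be changed without affecting the output. If $k\ge h/2$, set them to zero and join the two nets by Lemma 9.

If $k<h/2$, write the hidden layers of the width-$k$ net onto $k$ dropped units in each layer. Interpolate the output weights to those of that net. By convexity, the loss on this segment is at most its larger endpoint value. Then set all other units to zero. Each endpoint is now joined to a copy of the width-$k$ net, and Lemma 9 joins the two copies. $\square$

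## C Proofs for barriers that do not decay with width

**Proof of Theorem 3.** Keep block $A$ as in Section 3.1, with $b=2\gamma$ and $\gamma\le1/5000$ to be chosen. Let block $B$ have $k=2$ coordinates, and give it one of two equally likely patterns:
$$g_B=(1,-1)\ \text{ with center }(1+b,1),\qquad g_B=(1,0)\ \text{ with center }(b,-1).$$
Draw $x$ by (2). In the first pattern $v_1,v_2>0$. In the second, $v_1=b+\sigma\gamma>0$ and $v_2<0$. Either way $\phi(v_1)-\phi(v_2)=b+\sigma\gamma$, which a net of width two computes at any depth.

Let $\theta^B$ be this teacher padded with zeros, and let $\theta^A$ be as before. The proofs of Lemmas 2, 3 and 5 apply unchanged, so only Lemma 4 needs a replacement.

Let $W$ be split, let $P=P_W$, and let $W_A,W_B$ be the images of the two blocks under $P$. Both are nonzero, and their sum $W$ has dimension at least two. The two possible vectors $Pg_B$ span $W_B$. One of them spans a line that does not contain $W_A$. Otherwise each nonzero one would span $W_A$, and $W$ would be a line.

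For this choice of $g_B$, the vectors in block $A$ that $P$ maps into the line form a proper subspace. Some coordinate vector lies outside this subspace. Flipping that coordinate of the pattern shows that the subspace contains $g_A$ for at most half of all patterns. After conditioning, $Pg_A$ and $Pg_B$ are thus linearly independent with probability at least $\frac12(1-\frac{0.5}{0.9})=\frac29$.

For a fixed pattern, linear independence persists near $P$, and $R$ is bounded on a neighborhood of $P$. There are finitely many patterns, and the projections onto split subspaces form a compact set. Hence there is $R_0$, depending only on $h$, such that $\Pr[R(W,s)\le R_0]\ge2/9$ for every split $W$.

Choose $\gamma$ with $40\pi\gamma R_0\le0.01$, and apply Lemma 5 with $\alpha=0.01$. By Lemmas 2 and 3, every path contains a net that inverts at least $(2/9-0.02)n\ge n/5$ disjoint pairs. Divide the labels and output weights by $\gamma$. The labels become $1$ and $3$, and each inverted pair has total loss at least $2\psi(1)$. $\square$

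**Proof of Theorem 4.** Use (2) with $\delta=1/2$, $k=2000$ and $b=0$, and label each input by $\sigma$. Put $\gamma_i=2^{i-2}\gamma$, and let $d=O(\log h)$ be the least index with $\gamma_d>1/4$.

For either block, keep the first layer from Lemma 1. Put $q=F_-\in[0.9,1.1]$ and $\omega_2=F=\sigma\gamma$. For $2\le i<d$, layer $i$ has three nearly equal groups, with preactivations $q$, $\omega_i+\gamma_iq/2$ and $\omega_i-\gamma_iq/2$. From the three group averages, the next layer forms $q$ and
$$\omega_{i+1}=4\phi(\omega_i+\gamma_iq/2)-4\phi(\omega_i-\gamma_iq/2)-2\gamma_i\phi(q).$$
Whenever $q>0$ and $\sigma\omega_i>\gamma_iq/2$, this gives
$$\omega_{i+1}=\sigma\gamma_{i+1}q. \tag{7}$$
By induction, (7) holds at every layer. The output $f=5\omega_d$ satisfies $1\le\sigma f\le3$, so the hinge loss $\max\{0,1-\sigma f\}$ vanishes. The teacher is the same construction on block $B$ with width $k$.

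All weights above the first layer are $O(1/h)$. In every hidden layer, $\|x^i\|$ and $\|\phi(x^i)\|$ are $\Theta(\sqrt h)$. This gives $c=O(1)$ and $\mu_i=\Omega(1)$. Together with $\|A_i\|_F\ge\|x^i\|/\|\phi(x^{i-1})\|$, it also gives balance. Flatness holds under every mask, because layer 1 is unchanged and the later hidden layers are constant on groups of size at least $h/4$.

It remains to show that $\|J^{i,j}\|=O(\|x^j\|/\sqrt h)$ for $j>i\ge2$, which gives $\mu_{i\to}=\Omega(1)$. For $j=i+1$ this follows from the bound on the weights. For $j\ge i+2$, perturb $x^i$ slightly and let $q'$ be the new average of its first group. The inequalities behind (7) are strict, so the new value of layer $j$ is $(q'/q)x^j$. The gradient of $q'$ has norm $O(h^{-1/2})$, which proves the bound.

Finally, take the dataset from Lemma 5 for this depth, with $\alpha=1/4$. As in Theorem 1, every path contains a net that inverts at least $n/2$ disjoint pairs. Each such pair has total hinge loss at least $2$, so the barrier is at least $1/2$. $\square$

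## D Tools

**Lemma 7** (Bartlett et al., 2019; Vershynin, 2018, Theorem 8.3.23). *For a ReLU architecture with $N$ parameters and $d$ layers, the sets $\{x:f_\theta(x)\le a\}$, over all $\theta$ and $a\in\mathbb R$, have VC dimension $V=O(Nd\log N)$. For $n$ independent samples from any distribution, the expected supremum over these sets of the absolute difference between empirical and true probability is $O(\sqrt{V/n})$.*

**Lemma 8** (Bernstein form of Pinelis, 1994, Theorem 3.4). *Let $X$ be the final value of a martingale in a Euclidean space, started at zero. Suppose that, almost surely, its increments have norm at most $a$ and their conditional expected squared norms sum to at most $v$. Then for all $r>0$,*
$$\Pr[\|X\|\ge r]\le2\exp\Big(-\frac{r^2}{2(v+ar/3)}\Big).$$

**Lemma 9** (Kuditipudi et al., 2019, Lemma 2). *Suppose each of two nets has, in every hidden layer, at least $\lceil h/2\rceil$ units whose incoming and outgoing weights are zero. Then they are joined by a path on which the loss never exceeds the larger of their two losses.*
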